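# The Round–Bandwidth–Accuracy Tradeoff of Undirected PageRank in the Broadcast Congested Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank scores the nodes of a graph by how often a random walk visits them. For a connected, undirected simple graph on $n$ nodes and a constant restart probability, Luo (2020) achieves relative error $\epsilon=1/\log^d n$ in $O(d\log\log n)$ congested clique rounds with $O(d\log^3 n)$ bits of bandwidth. We study how far this tradeoff can be improved. For every $r\ge1$ and $\epsilon\in(0,1)$, we give an $r$-round algorithm with bandwidth $O(\epsilon^{-2/r}\log^2 n)$ in which nodes only broadcast. The exponent $2/r$ is optimal for broadcast algorithms: they need $\Omega(\epsilon^{-2/r}/r^3)$ bits whenever $\epsilon^{-2/r}\le\sqrt{n/r}$. In one round, $\Omega(\min\{n,\epsilon^{-2}\})$ bits are needed even with private messages. At Luo's accuracy and bandwidth, $\lceil 2d\rceil$ rounds therefore suffice, and broadcast algorithms need at least $2d/3$.

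## 1. Introduction

Social networks, road maps and the Web are all described by graphs, and a basic task on a graph is to rank its nodes. PageRank (Page et al., 1999) does so with a walk that starts at a uniformly random node. Before each step, the walk stops with probability $\alpha$. The PageRank $\pi(v)$ is the probability that it stops at $v$.

Several papers reduce the number of rounds needed to approximate PageRank on an undirected graph (Das Sarma et al., 2015; Luo, 2019; Luo et al., 2022). For relative error $\epsilon=1/\log^d n$, the Radar-Push algorithm of Luo (2019) uses $O(\log^{2d+3}n)$ bits of bandwidth. Luo (2020) removes the sampling factor $\epsilon^{-2}=\log^{2d}n$ from this bound by first running $\Theta(d\log\log n)$ rounds of Fractional-Push. This raises two questions. Is the factor $\epsilon^{-2}$ ever necessary? How much of it can each additional round remove?

We work in the congested clique with general bandwidth, and in its broadcast variant, where a node sends the same message to everyone. Fractional-Push is a broadcast procedure, whereas Radar-Push uses private messages.

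**Our Contributions.** All results concern connected, undirected simple graphs and constant $\alpha$.

1. In $r$ broadcast rounds, bandwidth $O(\epsilon^{-2/r}\log^2n)$ suffices (Theorem 1).
2. In one round, bandwidth $\Omega(\min\{n,\epsilon^{-2}\})$ is necessary, even with private messages (Theorem 2). This settles the one-round case in Luo's model, for every $\epsilon$, up to a factor $O(\log^2 n)$.
3. In $r$ broadcast rounds, bandwidth $\Omega(\epsilon^{-2/r}/r^3)$ is necessary if $\epsilon^{-2/r}\le\sqrt{n/r}$. A bound with a smaller exponent extends up to bandwidth $n/r^4$ (Theorem 3).

For $\epsilon=1/\log^d n$ with constant $d\geq 1$, the bounds compare as follows.

| | Rounds | Bandwidth |
|---|---|---|
| Luo (2019) | $O(\log\log n+\log d)$ | $O(\log^{2d+3}n)$ |
| Luo (2020) | $O(d\log\log n)$ | $O(d\log^3n)$ |
| Theorem 1 | $1$ | $O(\log^{2d+2}n)$ |
| Theorem 1 | $\lceil2d\rceil$ | $O(\log^3n)$ |
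| Theorem 1 | any $r$ | $O(\log^{2d/r+2}n)$ |
| Theorem 2 (all algorithms) | $1$ | $\Omega(\log^{2d}n)$ |
| Theorem 3 (broadcast) | constant $r$ | $\Omega(\log^{2d/r}n)$ |

We claim no lower bound for two or more rounds of private messages. Round lower bounds in that model face barriers from circuit complexity (Drucker et al., 2014).

## 2. Preliminaries

**Communication Models.** The nodes of $G=(V,E)$ have identifiers $1,\dots,n$, and each initially knows its own neighbors. In one round, every node sends a $b$-bit string to every other node, where $b\ge1$ is the bandwidth. In a *broadcast* algorithm, all strings sent by one node in one round are equal. Local computation is free. Our algorithm uses private coins, and our lower bounds allow shared coins.

**The Problem of PageRank Approximation.** After the last round, each node $v$ outputs a value $\hat\pi(v)$. The algorithm has *relative error* $\epsilon$ if, for every graph and every $v$,
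$$|\hat\pi(v)-\pi(v)|\le\epsilon\,\pi(v)\tag{1}$$
with probability at least $1-1/n$.

**Notation.** We fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Hidden constants may depend on $\alpha$. Let $P$ be the transition matrix of the simple random walk on $G$, and let $R_\lambda=\sum_{t\ge0}\lambda^tP^t$. Inequalities, squares and square roots of vectors are entrywise. For matrices, $\preceq$ is the semidefinite order, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

**Degree-Normalized PageRank.** Put $f(u)=1/\deg(u)$ and $x=R_\beta f$.

**Lemma 1.** *For every node $v$, we have $\pi(v)=\alpha\deg(v)x(v)/n$ and $1/n\le x(v)\le1/\alpha$. Moreover,*
$$\deg(v)\,x(v)=1+\beta\sum_{u\sim v}x(u).\tag{2}$$

*Proof.* By definition, $\pi(v)=\frac\alpha n\sum_{u,t}\beta^tP^t(u,v)$. Reversibility gives $P^t(u,v)=\deg(v)P^t(v,u)f(u)$, which proves the first claim. The bounds follow from $1/n\le f\le1$. Equation (2) restates $(I-\beta P)x=f$. □

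**Our Goal.** By Lemma 1, it is equivalent for $v$ to approximate $x(v)$ within relative error $\epsilon$. We seek the least bandwidth with which this can be done in $r$ rounds.

## 3. Main Competitors

**Distributed Algorithms.** IPRA (Das Sarma et al., 2015) and Radar-Push (Luo, 2019; Luo et al., 2022) join short walks into long ones. Łącki et al. (2020) obtain $O(\log\log n)$ rounds for undirected graphs in the MPC model. In Luo (2020), each Fractional-Push round shrinks the required number of walks by a constant factor. Forster and de Vos (2022) solve Laplacian systems by broadcast, in the energy norm, using polylogarithmically many preprocessing rounds and $O(\log(1/\epsilon))$ iterations. We need an entrywise relative guarantee, and the exponent $2/r$ leaves no round for preprocessing.

**Sampling Methods.** Our algorithm borrows three ideas. Wang (2024) estimates $\pi(v)$ with walks started at $v$. Jin (2019) simulates walks in a stream from presampled lists of neighbors, using the fact that a step from $u$ hits a given node with probability at most $1/\deg(u)$. Repeated Monte Carlo correction of a residual goes back to Halton (1962).

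**Lower Bounds.** Pandurangan et al. (2018) prove an $\tilde\Omega(n/k^2)$ round bound for PageRank on $k$ machines, which gives nothing for $k=n$. Dereziński et al. (2026) bound the number of matrix-vector queries needed to solve a linear system, whereas we allow arbitrary messages. Our one-round bound is in the spirit of the sketching bounds of Andoni et al. (2016). Our multi-round proof follows the pointer-chasing induction of Nisan and Wigderson (1993), with a real vector in place of the pointer. Langberg et al. (2019) analyze a related matrix chain over $\mathbb F_2$ on a line network. Their entropy argument concerns exact computation, and we use a spectral potential to handle approximation. We encode signs by 2-lifts, as in Bilu and Linial (2006).

## 4. Our Idea: Broadcast Lists + Residual Correction

In every round, each node broadcasts a list of random neighbors, so that anyone can simulate walks locally. In the first $r-1$ rounds, all nodes use these walks to improve a common approximation of $x$. Its error at $v$ scales like $\sqrt{x(v)}$, which is too large when $x(v)$ is small.

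The last round repairs this. A walk from $v$ visits any given other node with probability at most $x(v)$. Hence $v$ can run $1/x(v)$ times more walks before it exhausts a list, and this gains the missing factor $\sqrt{x(v)}$.

### 4.1. Main Algorithm and Correctness

**Walks from Lists.** A *$\lambda$-instruction* at $u$ is "stop" with probability $1-\lambda$, and otherwise a uniformly random neighbor of $u$. A *$\lambda$-walk* follows a fresh instruction at every visit. Given one list of independent instructions per node, we run walks from $v$ one after another, always reading the first unread instruction at the current node. With infinite lists, these are independent $\lambda$-walks.

Fix a vector $g$. A $\lambda$-walk from $v$ that stops at $u$ after $K$ moves has *score* $Y=(\beta/\lambda)^Kg(u)/(1-\lambda)$. Summing over $K$ gives
$$\mathbb E Y=(R_\beta g)(v),\qquad \mathbb EY^2=\frac{(R_{\beta^2/\lambda}\,g^2)(v)}{1-\lambda}.\tag{3}$$

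Let $J$ be the least odd integer with $J\ge48\ln n$. To compute $\mathrm{Est}(v,m)$, start at the beginning of all lists, run $J$ groups of $m$ walks from $v$, and take the median of the groups' mean scores. The value is undefined if a list runs out. With infinite lists, the inequalities of Chebyshev and Hoeffding give
$$\Pr\Big[\,|\mathrm{Est}(v,m)-\mathbb EY|>2\sqrt{\mathbb EY^2/m}\,\Big]\le e^{-J/8}\le n^{-6}.\tag{4}$$

We use the parameters
$$\gamma=\beta^{1/3},\quad \delta=\epsilon^{1/r},\quad k=\Big\lceil\frac{64}{(1-\gamma)^2\delta^2}\Big\rceil,\quad L=\Big\lceil\frac{6Jk}{\sqrt\beta\,\ln(1/\gamma)}\Big\rceil .$$

> **Algorithm 1: Estimating PageRanks in $r$ broadcast rounds**
>
> Set $x_0=0$. In round $t=1,\dots,r$:
>
> 1. Each node $u$ computes its entry of the residual $\rho_t=f-(I-\beta P)x_{t-1}$. It obtains $g_t(u)$ by rounding $\rho_t(u)$ toward zero to a multiple of $\alpha\delta^t/(2n)$. If $|\rho_t(u)|>2\delta^{t-1}/\alpha$, it sets $g_t(u)=0$ instead.
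> 2. Each node $u$ broadcasts $g_t(u)$ and $L$ fresh $\lambda$-instructions, where $\lambda=\gamma$ if $t<r$ and $\lambda=\beta$ if $t=r$. Scores in this round use $g=g_t$.
> 3. If $t<r$, every node computes the whole vector $x_t(v)=x_{t-1}(v)+\mathrm{Est}(v,k)$, $v\in V$.
> 4. If $t=r$, each node $v$ privately extends its own list as far as needed. It takes the largest power of two $m\le2kn$ for which $\mathrm{Est}(v,m)$ is defined, and outputs $\frac{\alpha\deg(v)}n\big(x_{r-1}(v)+\mathrm{Est}(v,m)\big)$.
>
> If Step 3 or Step 4 has no defined estimate, it uses 0.

**The Lists Are Long Enough.**

**Lemma 2.** *Fix nodes $u,v$. In each of the following cases, the walks visit $u$ more than $L$ times with probability at most $n^{-6}$:*

*(a) $Jk$ independent $\gamma$-walks start at $v$;*

*(b) $u\ne v$, and at most $2Jk/x(v)$ independent $\beta$-walks start at $v$.*

*Proof.* Suppose a $\lambda$-walk visits $u$ with probability $p$. Its number $Z$ of visits satisfies $\Pr[Z\ge j]\le p\lambda^{j-1}$. With $\theta=\lambda^{-1/2}$,
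$$\mathbb E\theta^Z\le1+p\sum_{j\ge1}(\theta^j-\theta^{j-1})\lambda^{j-1}=1+p\theta .$$
So $M$ walks make more than $L$ visits with probability at most $e^{pM/\sqrt\lambda}\lambda^{L/2}$.

In case (a), $pM\le Jk$. In case (b), the graph is simple, so $P(u',u)\le f(u')$ for all $u'$. Therefore
$$p\le\sum_{t\ge1}\beta^tP^t(v,u)\le\sum_{t\ge1}\beta^t(P^{t-1}f)(v)\le x(v),$$
and $pM\le2Jk$. In both cases the probability is at most $e^{2Jk/\sqrt\beta}\gamma^{L/2}\le e^{-Jk}\le n^{-6}$. □

**The Variance Is Small.** We measure errors against $h=R_{\gamma^4}f$, which satisfies $f\le h\le x$.

**Lemma 3.** *We have $\beta P\sqrt h\le\sqrt h$. If $|g|\le\eta\sqrt h$, then the score of a walk from $v$ satisfies*
$$\mathbb EY^2\le\frac{\eta^2h(v)}{(1-\gamma)^2}\ \text{ for }\lambda=\gamma,\qquad \mathbb EY^2\le\frac{\eta^2x(v)}{(1-\gamma)^2}\ \text{ for }\lambda=\beta .$$

*Proof.* The definitions give $\gamma^4Ph\le h$ and $\gamma^3Px\le x$. By Jensen's inequality, $\beta P\sqrt h\le\gamma^3\sqrt{Ph}\le\gamma\sqrt h$. Summing geometric series gives $R_{\gamma^5}h\le h/(1-\gamma)$ and $R_\beta h=R_{\gamma^4}x\le x/(1-\gamma)$. Substitute these into (3), using $\beta^2/\gamma=\gamma^5$ and $1-\beta\ge1-\gamma$. □

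**Accuracy.**

**Lemma 4.** *If $k,r\le n$, then with probability at least $1-1/n$ all outputs of Algorithm 1 satisfy (1).*

*Proof.* We maintain the invariant $|\rho_t|\le2\delta^{t-1}\sqrt h$. It holds for $t=1$, because $\rho_1=f\le\sqrt f\le\sqrt h$.

Condition on the rounds before $t$ and assume the invariant. Since $\sqrt h\le1/\alpha$, the exception in Step 1 does not occur, and $|g_t|\le2\delta^{t-1}\sqrt h$. Also $x=x_{t-1}+R_\beta\rho_t$, so
$$|x-x_{t-1}-R_\beta g_t|\le\frac{\delta^t}{2n}\le\frac{\delta^t}2\min\{\sqrt h,\,x\}.\tag{5}$$
For the analysis, extend all lists of round $t$ to infinite lists. This does not change any defined estimate.

Suppose $t<r$. Exclude the events of Lemma 2(a) for all $u,v$, and the events in (4) for all $v$ with $m=k$. Then every $\mathrm{Est}(v,k)$ is defined. By Lemma 3, it differs from $(R_\beta g_t)(v)$ by at most
$$\frac{4\delta^{t-1}\sqrt{h(v)}}{(1-\gamma)\sqrt k}\le\frac{\delta^t}2\sqrt{h(v)} .$$
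With (5), this gives $|x-x_t|\le\delta^t\sqrt h$. Since $\rho_{t+1}=(I-\beta P)(x-x_t)$, the first claim of Lemma 3 restores the invariant.

Suppose $t=r$. Let $m_v$ be the least power of two with $m_v\ge k/x(v)$. As $k/x(v)\ge\alpha k\ge1$, we have $m_v\le2k/x(v)\le2kn$. Exclude the events of Lemma 2(b) for $Jm_v$ walks and all $u\neq v$. Also exclude the events in (4) for all $v$ and all powers of two up to $2kn$. Then node $v$ chooses some $m\ge m_v$, and its sampling error is at most
$$\frac{4\delta^{r-1}\sqrt{x(v)}}{(1-\gamma)\sqrt{k/x(v)}}\le\frac{\delta^r}2x(v).$$
With (5), its total error is at most $\delta^rx(v)=\epsilon x(v)$.

Each round excludes at most $3n^2$ events, each of probability at most $n^{-6}$. The total is at most $3n^{-3}\le1/n$. □

### 4.2. Round Complexity and Bandwidth

If $k>n$ or $r>n$, the nodes can broadcast the whole adjacency matrix in $r$ rounds with bandwidth $k$. Otherwise we run Algorithm 1. The number $g_t(u)$ takes $O(n/\delta)=O(n^2)$ values, and a list takes $O(L\log n)=O(\delta^{-2}\log^2n)$ bits. We obtain the following.

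**Theorem 1.** *Let $\alpha$ be constant, $r\ge1$ and $\epsilon\in(0,1)$. There is an $r$-round broadcast algorithm with worst-case bandwidth $O(\epsilon^{-2/r}\log^2n)$ that, on every connected undirected simple graph, satisfies (1) at all nodes simultaneously with probability at least $1-1/n$.*

## 5. Our Lower Bounds: Chasing a Vector through Signed Layers

Our hard graphs contain pairs of twin nodes, and we track the differences of $x$ between twins. Each layer of the graph approximately multiplies the vector of differences by a random $N\times N$ sign matrix. After normalization by the degrees, this shrinks the vector by a factor $\Theta(\sqrt N)$. An algorithm with error about $N^{-r/2}$ must therefore follow the vector through $r$ layers. We show that it cannot do so in $r$ broadcast rounds unless its bandwidth is nearly $N$.

### 5.1. Building Blocks

Fix integers $2\le\ell\le N$ and put $D=N+\ell+1\le3N$. For twins $p_i^+,p_i^-$, $i\in[N]$, we write $\mathbf p$ for the vector with entries $x(p_i^+)-x(p_i^-)$, and likewise for other letters. A *difference equation* is (2) at a node with sign $+$, minus (2) at its twin. Common neighbors cancel in it.

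**Signed Layers.** For $H\in\{\pm1\}^{N\times N}$, the *layer* $H$ joins $q_i^\sigma$ to $p_{i'}^{\sigma H(i,i')}$ for all $i,i'\in[N]$ and $\sigma\in\{\pm\}$. It adds $N$ to the degree of each of these nodes. It contributes $\beta H\mathbf p$ to the right side of the difference equations of the $q$ nodes, and $\beta H^\top\mathbf q$ to those of the $p$ nodes.

**Sources.** A *source* at a node $p$ has $\ell$ middle nodes of degree two, all adjacent to $p$. In a *hot* source, each middle node also has its own leaf. In a *cold* source, the middle nodes instead share one further neighbor of degree $\ell$. By symmetry and (2), each middle node has value
$$\frac{1+\beta x(p)+\beta c}{2-\beta^2},\qquad c=1\text{ (hot)},\quad c=1/\ell\text{ (cold)}.$$
Suppose $p_i^{\sigma}$ has a hot source and $p_i^{-\sigma}$ a cold one. The sources then contribute $\nu\mathbf p(i)+\sigma\kappa$ to the right side of the difference equation, where $\nu=\beta^2\ell/(2-\beta^2)$ and $\kappa=\beta^2(\ell-1)/(2-\beta^2)$. We record that
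$$D-\nu\ge N,\qquad\kappa_0:=\frac{\kappa}{D-\nu}\ge\frac{\beta^2\ell}{12N}.\tag{6}$$

**Two Probabilistic Facts.** Call a matrix $T$ *admissible for $H$* if $T=(I-F)^{-1}$ for a symmetric $F$ with $0\preceq F\preceq\beta^2HH^\top/N^2$. Such matrices account for walks that cross a layer more than once. The *deficiency* of a random vector in $\{\pm1\}^m$ is $m\ln2$ minus its entropy in nats. The next two lemmas are proved in Appendix A.

**Lemma 5.** *Let $H$ be uniform in $\{\pm1\}^{N\times N}$.*

*(a) For every unit vector $\xi$, $\ \mathbb E(\|H\xi\|^2/N-1)^2\le2/N$.*

*(b) If a random matrix $T$ is always admissible for $H$, then $I\preceq T\preceq I/\alpha$ and $\mathbb E\|T-I\|\le\alpha^{-1}\sqrt{2/N}$.*

**Lemma 6.** *Let $X\in\{\pm1\}^m$ have deficiency $S$.*

*(a) $\|\mathbb EX\|^2\le2S$.*

*(b) For every symmetric $M$, $\ |\mathbb E X^\top MX-\operatorname{tr}M|\le4\|M\|\sqrt{2mS}$.*

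### 5.2. One Round with Private Messages

**The Graph.** Let $\ell=N$ and $n\ge7N+4$. Choose $H\in\{\pm1\}^{N\times N}$, $a\in[N]$ and $z\in\{\pm1\}^N$ uniformly and independently.

Take the layer $H$. Attach a hot source to $p_a^+$ and a cold source to $p_a^-$. Add two *targets* $v^+,v^-$, and join $v^\sigma$ to $q_i^{\sigma z_i}$ for all $i$. Add a hub adjacent to all $p$ and $q$ nodes, and make all remaining nodes leaves of the hub. Identifiers do not depend on $(H,a,z)$.

**Lemma 7.** *Let $N>1/\alpha$ and $\tau=x(v^+)-x(v^-)$. Then $x(v^\pm)\le3/(\alpha^2N)$. There is a matrix $T$, admissible for $H$ and determined by $(H,a)$, such that $\tau$ has the sign of $Y=z^\top THe_a$ and $|\tau|\ge\beta^4|Y|/(24N^2)$.*

*Proof.* Let $U$ consist of the targets and all $p$ and $q$ nodes except $p_a^\pm$. Each node of $U$ has degree at least $N$ and at most two neighbors outside $U$. At a node $u$ that maximizes $x$ over $U$, equation (2) gives $\alpha\deg(u)x(u)\le1+2/\alpha$. This proves the first claim.

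The difference equations are
$$\mathbf p=\kappa_0e_a+\beta AH^\top\mathbf q,\qquad(N+2)\mathbf q=\beta H\mathbf p+\beta\tau z,\qquad N\tau=\beta z^\top\mathbf q .$$
Here $A$ is diagonal, with $a$-th entry $1/(D-\nu)$ and all other entries $1/(N+1)$. Thus $T=(I-\beta^2HAH^\top/(N+2))^{-1}$ is admissible. Eliminating $\mathbf p$ and $\mathbf q$ yields
$$\Big(N-\frac{\beta^2z^\top Tz}{N+2}\Big)\tau=\frac{\beta^2\kappa_0}{N+2}\,Y .$$
The factor on the left lies in $[N-1/\alpha,N]$, and $\kappa_0\ge\beta^2/12$ by (6). □

**Theorem 2.** *Let $\alpha$ be constant and $\epsilon\in(0,1)$. Every one-round algorithm with relative error $\epsilon$ on connected undirected simple graphs has bandwidth $\Omega(\min\{n,\epsilon^{-2}\})$, even if it uses private messages.*

*Proof.* Let $c_1=\alpha^2\beta^4/2880$ and $N=\lfloor\min\{c_1^2\epsilon^{-2},(n-4)/7\}\rfloor$. Since $b\ge1$, we may assume that $N$ exceeds a large constant. Fix the coins so that both targets satisfy (1) with probability at least $1-2/n$ over $(H,a,z)$.

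The two outputs give an estimate $\hat\tau$ of $\tau$. Let $\chi\in\{\pm1\}$ be its sign. When both outputs are correct, Lemma 7 gives $|\hat\tau-\tau|\le6\epsilon/(\alpha^2N)$. Then $\chi$ is the sign of $Y$ whenever $|Y|>\sqrt N/20$, and so $\chi Y\ge|Y|-\sqrt N/10$.

Let $Y_0=z^\top He_a$, a sum of $N$ independent signs. Hölder's inequality gives $\mathbb E|Y_0|\ge(\mathbb EY_0^2)^{3/2}/(\mathbb EY_0^4)^{1/2}\ge\sqrt{N/3}$. As $z$ is independent of $(H,a)$, Lemma 5(b) gives $\mathbb E|Y-Y_0|\le\sqrt N\,\mathbb E\|T-I\|\le\sqrt2/\alpha$. Hence
$$\mathbb E[\chi Y_0]\ge\sqrt{N/3}-\frac{\sqrt N}{10}-\frac{2\sqrt2}\alpha-2N\cdot\frac2n\ge\frac{\sqrt N}3.\tag{7}$$

The neighborhood of a $p$ or $q$ node with index $i$ is determined by $H$ and one bit. For a $p$ node the bit says whether $a=i$, and for a $q$ node it is $z_i$. Let $\Pi$ list the messages that these $4N$ nodes would send to the two targets, for both values of the bit. Then $\Pi$ has $16Nb$ bits and depends only on $H$. All other neighborhoods are determined by $(a,z)$, so $\chi$ is a function of $(\Pi,a,z)$.

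Put $\bar H=\mathbb E[H\mid\Pi]$. Given $\Pi$, the expected deficiency of $H$ is at most $16Nb$. By Lemma 6(a),
$$\mathbb E[\chi Y_0]=\mathbb E[\chi\,z^\top\bar He_a]\le\sqrt{\mathbb E\|\bar H\|_F^2/N}\le\sqrt{32b}.$$
Comparing with (7) gives $b\ge N/288$. □

### 5.3. Many Rounds of Broadcast

**The Graph.** Let $n\ge10N\ell r$. Choose $s\in\{\pm1\}^N$ and $H_1,\dots,H_r\in\{\pm1\}^{N\times N}$ uniformly and independently. There are twins $p_{j,i}^\pm$ for $j\in[r+1]$ and twins $q_{j,i}^\pm$ for $j\in[r]$, where $i\in[N]$.

- For $j\in[r]$, the layer $H_j$ joins the nodes $p_{j,\cdot}^\pm$ to the nodes $q_{j,\cdot}^\pm$.
- For $j\in[r]$, there are $\ell$ paths of length two from $q_{j,i}^\sigma$ to $p_{j+1,i}^\sigma$. Each path has its own *relay* node.
- The node $p_{1,i}^{s_i}$ has a hot source and $p_{1,i}^{-s_i}$ has a cold source. The identifiers of the middle nodes adjacent to $p_{1,i}^\sigma$ do not depend on $s$.
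- There are $N$ further nodes, each adjacent to all nodes $p_{r+1,i}^\sigma$.
- A hub is adjacent to all $p$ and $q$ nodes.

This uses at most $10N\ell r$ nodes. The remaining nodes are leaves of the hub. The graph is connected and simple, and every $p$ and $q$ node has degree $D$.

**PageRank Computes a Matrix Chain.**

**Lemma 8.** *We have $\mathbf p_{r+1}=u_r$, where*
$$u_0=\kappa_0s,\qquad u_j=\mu\,T_jH_ju_{j-1}\quad(j\in[r]).$$
*Here $\mu\ge\beta^3\ell/(18N^2)$ is a scalar, and $T_j$ is admissible for $H_j$ and determined by $H_1,\dots,H_j$.*

*Proof.* A relay between nodes $q$ and $p$ has value $(1+\beta x(q)+\beta x(p))/2$. Put $w=\beta^2\ell/2$ and $\Delta=D-w$, so that $\Delta-w\ge N$. The difference equations are
$$\begin{aligned}(D-\nu)\,\mathbf p_1&=\kappa s+\beta H_1^\top\mathbf q_1,\\ \Delta\,\mathbf q_j&=\beta H_j\mathbf p_j+w\,\mathbf p_{j+1},\\ \Delta\,\mathbf p_{j+1}&=w\,\mathbf q_j+\beta H_{j+1}^\top\mathbf q_{j+1},\end{aligned}$$
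for $j\in[r]$, where $H_{r+1}^\top\mathbf q_{r+1}$ means $0$. We show by induction that
$$\mathbf p_{j+1}=u_j+\beta A_jH_{j+1}^\top\mathbf q_{j+1}$$
for a matrix $0\prec A_j\preceq I/N$ determined by $H_1,\dots,H_j$. For $j=0$, take $A_0=I/(D-\nu)$.

For $j\ge1$, put $E=\beta^2H_jA_{j-1}H_j^\top$ and $B=\Delta I-E$. Then $0\preceq E\preceq\beta^2H_jH_j^\top/N\preceq NI$, so $B\succeq wI$. The second equation becomes $B\mathbf q_j=\beta H_ju_{j-1}+w\mathbf p_{j+1}$. Substituting into the third gives
$$(\Delta I-w^2B^{-1})\,\mathbf p_{j+1}=w\beta B^{-1}H_ju_{j-1}+\beta H_{j+1}^\top\mathbf q_{j+1}.$$
We may therefore take $A_j=(\Delta I-w^2B^{-1})^{-1}\preceq I/(\Delta-w)\preceq I/N$, and
$$u_j=w\beta(\Delta B-w^2I)^{-1}H_ju_{j-1}=\mu(I-F)^{-1}H_ju_{j-1},$$
where $\mu=w\beta/(\Delta^2-w^2)$ and $F=\Delta E/(\Delta^2-w^2)$. Finally, $F\preceq E/(\Delta-w)\preceq\beta^2H_jH_j^\top/N^2$, and $\Delta\le3N$ gives the bound on $\mu$. □

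We track only the direction of $u_j$. Define
$$\xi_0=\frac s{\sqrt N},\qquad y_j=\frac{H_j\xi_{j-1}}{\sqrt N},\qquad\xi_j=\frac{T_jy_j}{\|T_jy_j\|},$$
with $\xi_j=e_1$ if $y_j=0$. Then $\xi_j$ is a unit vector determined by $s,H_1,\dots,H_j$. If no $y_j$ vanishes, $\xi_r=u_r/\|u_r\|$.

The projections onto two lines at angle $\theta$ are at trace-norm distance $2\sin\theta$. For the lines through $y_j$ and $T_jy_j$, we have $\sin\theta\le\|T_j-I\|$. Thus
$$\|y_jy_j^\top-\xi_j\xi_j^\top\|_1\le\big|\|y_j\|^2-1\big|+2\|T_j-I\|,$$
and this also holds if $y_j=0$. Since $H_j$ is independent of $\xi_{j-1}$, Lemma 5 gives
$$\mathbb E\|y_jy_j^\top-\xi_j\xi_j^\top\|_1\le\frac3\alpha\sqrt{\frac2N}.\tag{8}$$

**A Potential for Uncertainty in Direction.** For a positive semidefinite $N\times N$ matrix $\Sigma$ with eigenvalues $\lambda_i$, let
$$\phi(\Sigma)=\sum_i\min\{\lambda_i,1/N\}=\min_Q\Big\{\operatorname{tr}(Q\Sigma)+\frac{\operatorname{tr}(I-Q)}N\Big\}.\tag{9}$$
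The minimum is over orthogonal projections $Q$. It is attained by projecting onto the eigenvectors with $\lambda_i\le1/N$. The second form shows that $|\phi(\Sigma)-\phi(\Sigma')|\le\|\Sigma-\Sigma'\|_1$.

For a random unit vector $\xi$, the value $\phi(\mathbb E\xi\xi^\top)$ is $1$ if $\xi$ is isotropic and $1/N$ if $\xi$ is fixed. The next lemma is the core of the proof. It says that $o(N^2)$ bits about $H$, chosen while $\xi$ is uncertain, leave $H\xi$ almost as uncertain after $\xi$ is revealed.

**Lemma 9.** *Let $\xi$ be a random unit vector with finite support. Let $H\in\{\pm1\}^{N\times N}$ be independent of $\xi$, with deficiency $S$. Then*
$$\mathbb E_\xi\,\phi\Big(\frac1N\,\mathbb E_H\big[H\xi\xi^\top H^\top\big]\Big)\ge\phi\big(\mathbb E\,\xi\xi^\top\big)-\frac{4\sqrt{2S}}N .$$

*Proof.* For each value of $\xi$, let $Q_\xi$ attain the minimum in (9) for the matrix on the left. Let $X\in\{\pm1\}^{N^2}$ list the entries of $H$ row by row. Put $M=\mathbb E[Q_\xi\otimes\xi\xi^\top]$ and $\Sigma=\mathbb E\xi\xi^\top$. By independence, the left side equals
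$$\frac1N\Big(\mathbb E X^\top MX+\mathbb E\operatorname{tr}(I-Q_\xi)\Big).\tag{10}$$

Let $W$ have the same eigenvectors as $\Sigma$, with eigenvalues $\min\{1,(N\lambda_i)^{-1/2}\}$. Then $W^2\preceq I$, $\ W\Sigma W\preceq I/N$, and $\mathbb E\|W\xi\|^2=\phi(\Sigma)$. Define
$$M'=M^{1/2}(I\otimes W^2)M^{1/2}\preceq M .$$
This matrix has the same eigenvalues as $(I\otimes W)M(I\otimes W)$. Since $0\preceq M\preceq I\otimes\Sigma$, we get
$$\|M'\|\le1/N,\qquad\operatorname{tr}M'=\mathbb E\big[\operatorname{tr}(Q_\xi)\,\|W\xi\|^2\big].$$
Lemma 6(b) gives $\mathbb EX^\top MX\ge\mathbb EX^\top M'X\ge\operatorname{tr}M'-4\sqrt{2S}$. Because $\|W\xi\|\le1$,
$$\operatorname{tr}(Q_\xi)\|W\xi\|^2+\operatorname{tr}(I-Q_\xi)\ge N\|W\xi\|^2 .$$
Substituting both bounds into (10) proves the lemma. □

**Each Round Crosses Only One Layer.**

**Lemma 10.** *Run a deterministic $r$-round broadcast algorithm with bandwidth $b$ on the random graph above. Every unit vector $\zeta$ determined by the transcript satisfies*
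$$\mathbb E\langle\zeta,\xi_r\rangle^2\le\frac1N+\frac{16}\alpha\sqrt{\frac{r^3b}N}.$$

*Proof.* We group the nodes into players. Player $0$ holds $X_0=s$ and controls the nodes inside the sources. Player $j\in[r]$ holds $X_j=H_j$ and controls the $4N$ nodes $p_{j,i}^\pm,q_{j,i}^\pm$. The neighborhood of a controlled node depends only on its player's input. All other neighborhoods are fixed.

Each message is thus a function of the earlier rounds and at most one input. Consequently, the inputs remain independent when we condition on the first rounds of the transcript, on some players' messages in the next round, and on some of the inputs.

Let $\mathcal F_t$ consist of the first $t$ rounds of the transcript together with $X_0,\dots,X_{t-1}$. Put $\Sigma_t=\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_t]$. Then $\Sigma_0=I/N$, so $\phi(\Sigma_0)=1$.

Fix $t\in[r]$. Let $\mathcal G_t$ consist of $\mathcal F_{t-1}$ and the round-$t$ messages of players $t,\dots,r$. We use three facts.

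1. Given $\mathcal F_{t-1}$, the added messages are independent of $X_{t-1}$, and $\xi_{t-1}$ is a function of $X_{t-1}$. Hence $\mathbb E[\xi_{t-1}\xi_{t-1}^\top\mid\mathcal G_t]=\Sigma_{t-1}$.
2. Given $\mathcal G_t$, the matrix $H_t$ is independent of $X_{t-1}$. Moreover, $(\mathcal G_t,X_{t-1})$ determines the remaining messages of round $t$, so it carries exactly the information in $\mathcal F_t$.
3. The other players' inputs, together with the at most $4Nbr$ bits sent by player $t$, determine $\mathcal G_t$. Hence the deficiency $S_t$ of $H_t$ given $\mathcal G_t$ satisfies $\mathbb ES_t\le4Nbr$.

Apply Lemma 9 conditionally on $\mathcal G_t$, and average using Jensen's inequality:
$$\mathbb E\,\phi\big(\mathbb E[y_ty_t^\top\mid\mathcal F_t]\big)\ge\mathbb E\,\phi(\Sigma_{t-1})-4\sqrt{8br/N}.$$
By (8), the Lipschitz property of $\phi$ and convexity of the trace norm,
$$\mathbb E\,\phi(\Sigma_t)\ge\mathbb E\,\phi(\Sigma_{t-1})-\frac{16}\alpha\sqrt{br/N}.$$
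Summing over $t$ gives $\mathbb E\phi(\Sigma_r)\ge1-\frac{16}\alpha\sqrt{r^3b/N}$. Finally, the choice $Q=I-\zeta\zeta^\top$ in (9) gives $\phi(\Sigma_r)\le1-\zeta^\top\Sigma_r\zeta+1/N$. Since $\mathcal F_r$ determines $\zeta$, taking expectations completes the proof. □

**Theorem 3.** *Let $\alpha$ be constant, $r\ge1$ and $\epsilon\in(0,1)$. Every $r$-round broadcast algorithm with relative error $\epsilon$ on connected undirected simple graphs has bandwidth*
$$b=\Omega\Big(\frac1{r^3}\min\Big\{\epsilon^{-2/r},\sqrt{\frac nr}\Big\}\Big)\qquad\text{and}\qquad b=\Omega\Big(\frac1{r^3}\min\Big\{\epsilon^{-2/(3r+2)},\frac nr\Big\}\Big).$$
*The hidden constants depend only on $\alpha$.*

*Proof.* Let $c_0=\alpha\beta^5/1248$. We first show that $b=\Omega(N/r^3)$ whenever $2\le\ell\le N$ and
$$N\ge32r,\qquad n\ge10N\ell r,\qquad\epsilon\le\frac\ell N\Big(\frac{c_0\ell}{N^{3/2}}\Big)^r.\tag{11}$$

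Fix the coins so that, with probability at least $1-2N/n\ge0.9$ over the graph, all $2N$ nodes $p_{r+1,i}^\pm$ satisfy (1). These nodes have fixed neighborhoods, so the transcript determines their outputs. By Lemmas 1 and 8, the outputs give a vector $\hat u$ with $\|\hat u-u_r\|\le2\epsilon\sqrt N/\alpha$ whenever they are all correct.

By Lemma 5(a) and Chebyshev's inequality, $\|y_j\|^2\ge1/2$ for all $j$ with probability at least $1-8r/N\ge3/4$. In that case, $T_j\succeq I$, (6) and (11) give
$$\|u_r\|\ge\kappa_0\sqrt N\Big(\mu\sqrt{N/2}\Big)^r\ge\frac{\beta^2\ell}{12\sqrt N}\Big(\frac{\beta^3\ell}{26N^{3/2}}\Big)^r\ge\frac{4\epsilon\sqrt N}\alpha .$$

So $u_r\ne0$ and $\|\hat u-u_r\|\le\|u_r\|/2$ with probability at least $1/2$. Let $\zeta=\hat u/\|\hat u\|$, or $\zeta=e_1$ if $\hat u=0$. On this event $\langle\zeta,\xi_r\rangle^2\ge3/4$. Lemma 10 now gives
$$\frac38\le\frac1{32}+\frac{16}\alpha\sqrt{\frac{r^3b}N},$$
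and hence $b\ge\alpha^2N/(2304r^3)$.

For the first bound of the theorem, take $\ell=N=\lfloor\min\{c_0^2\epsilon^{-2/r},\sqrt{n/(10r)}\}\rfloor$. For the second, take $\ell=2$ and $N=\lfloor\min\{c_0\epsilon^{-2/(3r+2)},n/(20r)\}\rfloor$. If $N\ge32r$, then (11) holds. Otherwise the claimed bound follows from $b\ge1$. □

We summarize the consequences for round complexity. The calculations are in Appendix B.

**Corollary 1.** *Let $\alpha$ be constant and $n$ sufficiently large. Consider broadcast algorithms on connected undirected simple graphs.*

*(a) For constant $d\ge1$, relative error $1/\log^dn$ and bandwidth $O(\log^3n)$, $\lceil2d\rceil$ rounds suffice and at least $2d/3$ are necessary.*

*(b) Fix constants $C,\theta>0$. If $2^{-\log^Cn}\le\epsilon\le1/2$ and $\log^3n\le b\le n^{1-\theta}$, the optimal number of rounds is $\Theta\big(1+\frac{\log(1/\epsilon)}{\log b}\big)$.*

## 6. Conclusion

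On undirected graphs, one round of PageRank computation must pay the sampling factor $\epsilon^{-2}$, up to the trivial bandwidth $n$. With $r$ rounds, this factor can be replaced by its $r$-th root. For broadcast algorithms this is optimal up to a factor $O(r^3\log^2n)$, provided $\epsilon^{-2/r}\le\sqrt{n/r}$. We have not determined the exact logarithmic factors, nor the exact exponent for $r\ge2$ beyond that range.

## A. More Details for Lemmas 5 and 6

*Proof of Lemma 5.* (a) The $N$ variables $(H\xi)_i^2$ are independent. Each has mean $1$ and second moment at most $3$.

(b) Since $\|H\|\le N$, we have $\|F\|\le\beta^2\le1-\alpha$. Thus $I\preceq T\preceq I/\alpha$ and
$$\|T-I\|=\frac{\|F\|}{1-\|F\|}\le\frac{\|H\|^2}{\alpha N^2}.$$
Also $\mathbb E\|H\|^4\le\mathbb E\|HH^\top\|_F^2=N^3+N^2(N-1)\le2N^3$, so $\mathbb E\|H\|^2\le\sqrt{2N^3}$. □

*Proof of Lemma 6.* Let $U$ be uniform on $\{\pm1\}^m$, so that $S$ is the relative entropy of $X$ with respect to $U$. The variational formula for relative entropy (Boucheron et al., 2013, Chapter 4) gives
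$$\theta\,\mathbb E\psi(X)\le S+\ln\mathbb Ee^{\theta\psi(U)}$$
for every function $\psi$ and real $\theta$. Suppose $\mathbb Ee^{\theta\psi(U)}\le e^{\theta^2\sigma^2/2}$ for all $\theta$. Optimizing over $\theta$ then gives $|\mathbb E\psi(X)|\le\sigma\sqrt{2S}$. A linear form $\langle c,\cdot\rangle$ satisfies this hypothesis with $\sigma=\|c\|$. Taking $c=\mathbb EX$ proves (a).

For (b) we use standard decoupling. For $K\subseteq[m]$, let $\psi_K(z)=\sum_{i\in K,\,j\notin K}M_{ij}z_iz_j$. Once the coordinates outside $K$ are fixed, this is a linear form whose coefficient vector has norm at most $\|M\|\sqrt m$. Hence $|\mathbb E\psi_K(X)|\le\|M\|\sqrt{2mS}$. For $z\in\{\pm1\}^m$ and uniformly random $K$, we have $z^\top Mz-\operatorname{tr}M=4\,\mathbb E_K\psi_K(z)$. This proves (b). □

## B. More Details for Corollary 1

(a) For $r=\lceil2d\rceil$ we have $\epsilon^{-2/r}\le\log n$, so Theorem 1 gives bandwidth $O(\log^3n)$. For $r<2d/3$, the first bound of Theorem 3 gives $b=\Omega(\log^{2d/r}n)=\omega(\log^3n)$.

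(b) For $r=\lceil8\log(1/\epsilon)/\log b\rceil$, Theorem 1 uses $O(b^{1/4}\log^2n)=O(b^{11/12})$ bits, which is at most $b$ for large $n$.

Conversely, consider an $r$-round algorithm. We may assume $r\le\log(1/\epsilon)\le\log^Cn$, since otherwise the lower bound already holds. Then $b=o(n/r^4)$, so the second bound of Theorem 3 forces $\epsilon^{-2/(3r+2)}=O(r^3b)\le b^{O(1)}$. Taking logarithms gives $r=\Omega(\log(1/\epsilon)/\log b)$. □
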